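# Omniscient and Trivial Oracles for Essentially Consistent Partial Learning of Recursive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An essentially class consistent partial learner repeats exactly one hypothesis infinitely often, this hypothesis is correct, and almost all of its hypotheses fit the data seen. Gao and Stephan noted that PA-complete oracles and oracles of hyperimmune degree are omniscient, that is, they allow all recursive functions to be learnt in this way. They left open which oracles are omniscient. It is shown here that every diagonally nonrecursive (DNR) oracle is omniscient, and that some omniscient oracles are neither DNR nor of hyperimmune degree. The main result is that omniscience is $\Sigma^0_5$-complete. Thus it has no arithmetically simpler description than its definition, and it is not a Boolean combination of the usual highness properties. If the hypotheses may also use the oracle, there is an exact characterisation: the oracle is DNR, or it computes a family of sets which includes an infinite set of prefixes of each recursive function. Finally, an oracle gives no additional learning power iff it is recursive.

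## 1 Introduction

In Gold's model of inductive inference [7], a learner reads the values of a recursive function and has to converge to a program for it. No recursive learner does this for the whole class $REC$ of recursive functions. Osherson, Stob and Weinstein [16] showed that $REC$ becomes learnable if one only asks for *partial learning*, where a correct program must be the only one conjectured infinitely often. This universality is lost when the learner has to be *consistent* in the sense of Bārzdiņš [2], so that each conjecture must reproduce the data. Gao and Stephan [6] studied *essential* class consistency, which tolerates finitely many inconsistent conjectures on each function to be learnt. They proved that the resulting criterion covers behaviourally correct learning but still does not cover $REC$.

A standard way to measure such a limitation is to ask which oracles remove it and which oracles do not help at all. These are called *omniscient* and *trivial*, respectively [5]. For Gold's criterion, Adleman and Blum [1] showed that the omniscient oracles are the high ones, and Slaman and Solovay [19] determined the trivial ones. For consistent partial learning, Jain and Stephan [8] showed that the omniscient oracles are those of hyperimmune degree. For essential class consistency, Gao and Stephan [6, Theorem 26] added the PA-complete oracles, and in their conclusion they raised the problem of characterising omniscience.

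The present work addresses this problem. Say that an oracle *samples* $REC$ if it computes a sequence of sets which includes, for each recursive function, an infinite set of prefixes of that function. The oracle properties are then related as follows, and none of the three implications reverses.

$$\begin{aligned}\text{PA-complete or hyperimmune}&\;\Rightarrow\;\text{DNR or hyperimmune}\\&\;\Rightarrow\;\text{omniscient}\\&\;\Rightarrow\;\text{DNR or samples }REC\\&\;\Leftrightarrow\;\text{omniscient when hypotheses may use the oracle.}\end{aligned}$$

Section 4 shows that DNR oracles are omniscient. The same method gives a coin-tossing learner which learns all of $REC$ with probability one. By contrast, Pitt [17] showed that success probability above $1/2$ adds nothing to explanatory or behaviourally correct learning. Section 5 proves the equivalence in the last line and shows that only recursive oracles are trivial.

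Section 6 contains the main result. One might expect the omniscient oracles to be exactly those which are DNR or of hyperimmune degree, a class known from the work of Stephan and Yu [20] on lowness for weak genericity. This is false, and so is every answer of a similar kind. The definition of omniscience gives a $\Sigma^0_5$ formula, and no $\Pi^0_5$ formula agrees with it, even on the hyperimmune-free oracles which are not DNR. Thus omniscience is not a Boolean combination of being high, hyperimmune, PA-complete, DNR, recursively traceable or weakly Schnorr covering.

The closest recursion-theoretic work is that of Rupprecht [18] and of Kjos-Hanssen, Stephan and Terwijn [12] on oracles which cover the recursive sets. Sampling is a version, for prefixes of functions, of the infinitely often subuniformity introduced in [12].

## 2 Notation

Background on recursion theory and randomness can be found in Nies [15]. Fix an acceptable numbering $\varphi_0,\varphi_1,\ldots$ of the partial-recursive functions and a standard list $\Phi_0,\Phi_1,\ldots$ of the Turing functionals. The part of $\varphi_e$ computed in $s$ steps is $\varphi_{e,s}$. The halting problem is $\mathbb K$. The pairing function satisfies $\langle x,y\rangle\ge x,y$, and $pad$ is a one-one recursive function with $\varphi_{pad(e,d)}=\varphi_e$.

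Strings are finite sequences of natural numbers. They are identified with natural numbers so that a proper prefix of a string has a smaller number. Thus $\sigma<n$ refers to the number of $\sigma$, while $|\sigma|$ is its length. The prefix of $f$ of length $n$ is $f{\restriction}n$. Write $\sigma\subseteq\psi$ if $\psi(x){\downarrow}=\sigma(x)$ for all $x<|\sigma|$. Say that $\sigma$ *contradicts* $\psi$ if $\psi(x){\downarrow}\neq\sigma(x)$ for some $x<|\sigma|$.

**Definition 1.** A set $A$ is *DNR* if it computes a total $g$ with $g(x)\neq\varphi_x(x)$ whenever the latter is defined. It is *hyperimmune-free* if every $A$-recursive function has a recursive upper bound; otherwise it has *hyperimmune degree*. It is *weakly Schnorr covering* if the recursive sets form a Schnorr null class relative to $A$.

Two known facts are used. Miller and Martin [14] showed that every nonrecursive $A\le_T\mathbb K$ has hyperimmune degree. Kjos-Hanssen, Merkle and Stephan [11, Theorem 5.1] showed that if $A$ is neither high nor DNR, then every $A$-recursive function agrees infinitely often with some recursive function. Hyperimmune-free sets are not high.

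## 3 Learnability

A learner is a total function $M$ from strings to indices. It is *consistent* on $\sigma$ if $\sigma\subseteq\varphi_{M(\sigma)}$.

**Definition 2 (Gao and Stephan [6]).** $M$ *essentially class consistently partially learns* a class $\mathcal C\subseteq REC$ if the following hold for each $f\in\mathcal C$:

i. exactly one index equals $M(f{\restriction}n)$ for infinitely many $n$, and it is an index of $f$;

ii. $M$ is consistent on $f{\restriction}n$ for almost all $n$.

From now on, "learns" refers to this criterion. Let $ECP[A]$ be the collection of classes with an $A$-recursive learner. Define $ECP^{rel}[A]$ in the same way, with the hypothesis $e$ read as $\Phi^A_e$. Then $ECP[A]\subseteq ECP^{rel}[A]$. The oracle $A$ is *omniscient* if $REC\in ECP[A]$ and *trivial* if $ECP[A]=ECP[\emptyset]$.

The following lemma isolates a padding argument used in [6].

**Lemma 3.** *A class $\mathcal C\subseteq REC$ is in $ECP[A]$ iff there is an $A$-recursive set $S$ of pairs $(\sigma,e)$ such that for each $f\in\mathcal C$:*

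*(a) only finitely many pairs $(f{\restriction}n,e)\in S$ satisfy $f{\restriction}n\not\subseteq\varphi_e$;*

*(b) there is an $e$ with $(f{\restriction}n,e)\in S$ for infinitely many $n$.*

*The same holds for $ECP^{rel}[A]$, with $\Phi^A_e$ in place of $\varphi_e$.*

**Proof.** The graph of a learner is such a set. Conversely, let $m(\sigma)$ be the least $e\le|\sigma|$ with $(\sigma,e)\in S$. If there is none, let $m(\sigma)$ be an index above $|\sigma|$ for $\sigma0^\infty$. For $f\in\mathcal C$, the learner $m$ is consistent on almost all prefixes of $f$, and $e^*=\liminf_n m(f{\restriction}n)$ is finite. Hence $\varphi_{e^*}=f$.

Let $M(\sigma)=pad(m(\sigma),k)$, where $k$ counts the prefixes $\tau$ of $\sigma$ with $m(\tau)<m(\sigma)$. Along $f$, this count stabilises at the occurrences of $e^*$ and tends to infinity at the occurrences of larger indices. So $M$ learns $f$. ∎

## 4 Diagonally nonrecursive oracles

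The learner below repeats a conjecture only after its previous use has been verified. Each conjecture is then inconsistent at most once on each function, and a DNR oracle can avoid that one occasion. The conjectures are amalgamations of programs, as used by Case and Smith [4].

**Theorem 4.** *Every DNR oracle is omniscient.*

**Proof.** Let $A$ compute the DNR function $g$. Given an index of an r.e. set $W$ and a positive bound $n\ge|W|$, the oracle can find a number outside $W$; this goes back to Jockusch [9]. Indeed, read numbers as $n$-tuples. For $t<n$, find $x_t$ such that $\varphi_{x_t}(x_t)$ is component $t$ of the $t$-th element enumerated into $W$, if that element exists. Then $(g(x_0),\ldots,g(x_{n-1}))\notin W$. Applying this repeatedly to sets $W\cup\{0,\ldots,m\}$, the oracle uniformly decides an infinite set disjoint from $W$.

Let $u$ range over codes of pairs $(k,D)$ with $D\subseteq\{0,\ldots,k\}$. Let $\theta_u(x)$ be the value of the first computation $\varphi_d(x)$ with $d\in D$ that halts. Fix a strictly increasing recursive $a$ with $\varphi_{a(u)}=\theta_u$. Put $n_{u,0}=0$, and let $n_{u,j+1}$ be the least $s>n_{u,j}$, if any, such that $\theta_u{\restriction}n_{u,j}$ is computed within $s$ steps.

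For $j\ge1$, call $\sigma$ a *$j$-th probe* of $u=(k,D)$ if

- $|\sigma|=n_{u,j}$ and $\sigma{\restriction}n_{u,j-1}\subseteq\theta_u$;
- $\sigma$ contradicts $\varphi_{d,|\sigma|}$ for every $d\le k$ outside $D$.

This is decidable and implies $j\le|\sigma|$. Call the probe *bad* if $\sigma\not\subseteq\theta_u$. By the first condition, no probe of $u$ properly extends a bad one. So a chain of strings contains at most one bad probe of $u$.

Let $W_u$ be the set of $j$ such that, for some $d\le k$, there is a $j$-th probe $\sigma\subseteq\varphi_d$ of $u$ which contradicts $\theta_u$. These sets are uniformly r.e. and $|W_u|\le k+1$. Choose uniformly $A$-recursive infinite sets $J_u$ disjoint from $W_u$, and put

$$S=\{(\sigma,a(u)):\sigma\text{ is a }j\text{-th probe of }u\text{ for some }j\in J_u\}.$$

Let $f=\varphi_d$ be total. If $k\ge d$ and a prefix of $f$ is a probe of $u=(k,D)$, then $d\in D$, so $\theta_u$ is total. If this probe is bad, it contradicts $\theta_u$, and its number $j$ lies in $W_u$. Thus only the finitely many $u$ with $k<d$ contribute to (a) of Lemma 3, each at most once.

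For (b), take $k=d$ and let $D$ consist of those $d'\le d$ such that no prefix of $f$ contradicts $\varphi_{d'}$. Then $\theta_u=f$, and $f{\restriction}n_{u,j}$ is a $j$-th probe of $u$ for almost all $j$. As $J_u$ is infinite, (b) holds. ∎

In particular, every Martin-Löf random set is omniscient. The hyperimmune-free ones are not PA-complete [15], so they are not covered by [6, 8]. With coin tosses one obtains a stronger form of consistency.

**Corollary 5.** *For each $r$ there is a randomised learner which learns $REC$ with probability one and which, for each total function $f$, is consistent on all prefixes of $f$ with probability at least $1-2^{-r}$.*

**Proof.** In the preceding proof, put each $j$ into $J_u$ independently with probability $2^{-u-r-1}$. Any $f$ has at most one bad probe of each $u$ among its prefixes. So the expected number of pairs counted in (a) is at most $2^{-r}$. Almost surely this number is finite for every recursive $f$, and every $J_u$ is infinite. When the number is zero, the learner of Lemma 3 is consistent on all prefixes of $f$. ∎

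## 5 Sampling oracles and trivial oracles

**Definition 6.** $A$ *samples* $REC$ if there are uniformly $A$-recursive sets of strings $Z_0,Z_1,\ldots$ such that, for every recursive $f$, some $Z_i$ is an infinite set of prefixes of $f$.

**Remark 7.** Suppose that $A$ computes a function $g$ without a recursive upper bound. Then the sets $Z_e=\{\sigma:\sigma\subseteq\varphi_{e,g(|\sigma|)}\}$ show that $A$ samples $REC$. By Lemma 3 they also show that $A$ is omniscient, as is known from [8].

The empty set does not sample $REC$. Given uniformly recursive sets $Z_i$, define $f(x)$ as follows. For each $i\le x$, exclude the least $b\le x+1$, if any, with $(f{\restriction}x)b\in Z_i$. Let $f(x)$ be the least number not excluded. Then, whenever $f{\restriction}(x+1)\in Z_i$ and $x\ge i$, the set $Z_i$ also contains $(f{\restriction}x)b$ for some $b\ne f(x)$.

The next lemma is an instance of the known fact that an oracle which is neither high nor DNR cannot cover the recursive sets by an effectively meagre class [18], [12, Theorem 4]. A proof for the present setting is included.

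**Lemma 8.** *Let $A$ be hyperimmune-free and not DNR, and let $M\le_T A$ learn $REC$. Then there is a string $\rho$ such that no extension $\sigma$ of $\rho$ contradicts the hypothesis $M(\sigma)$. This also holds when the hypotheses use $A$.*

**Proof.** The set $V$ of strings $\sigma$ which contradict the hypothesis $M(\sigma)$ is $A$-r.e. Suppose that every string has an extension in $V$. By treating the strings $\sigma\le n$ one after another, $A$ computes a nonempty string $G(n)$ such that, for each $\sigma\le n$, some prefix of $\sigma G(n)$ longer than $\sigma$ lies in $V$.

Let $b(n)$ be a recursive bound on $G(n)$ and on the one-term string $0$. Put $n_0=0$ and

$$n_{k+1}=\max\{\sigma\tau:\sigma\le n_k,\ \tau\le b(n_k)\}.$$

There is a recursive $r$ with $r(k)=G(n_k)$ for infinitely many $k$. One may assume that $r(k)$ is always nonempty and at most $b(n_k)$. By induction, $r(0)\cdots r(k-1)\le n_k$. So the recursive function $r(0)r(1)\cdots$ has infinitely many prefixes in $V$, and $M$ does not learn it. ∎

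**Theorem 9.** *$REC\in ECP^{rel}[A]$ iff $A$ is DNR or samples $REC$.*

**Proof.** For DNR oracles use Theorem 4. Suppose that the sets $Z_i$ show that $A$ samples $REC$. Let $Z_i'$ consist of those $\sigma\in Z_i$ such that the members $\tau\le\sigma$ of $Z_i$ are pairwise comparable. The union of $Z'_i$ is a partial $A$-recursive function with an index $a(i)$, where $a$ is recursive and strictly increasing. Now apply Lemma 3 to $\{(\sigma,a(i)):\sigma\in Z_i'\}$.

Conversely, let $M\le_T A$ learn $REC$, where $A$ is not DNR. By Remark 7 one may assume that $A$ is hyperimmune-free. Take $\rho$ from Lemma 8 and put $Z_e=\{\sigma:M(\rho\sigma)=e\}$. For recursive $f$, let $e$ be the index which $M$ outputs infinitely often on $\rho f$. Then $Z_e$ is infinite. If $\sigma\in Z_e$, then $\rho\sigma$ does not contradict $\rho f$, so $\sigma$ is a prefix of $f$. ∎

**Corollary 10.** *An oracle which is not weakly Schnorr covering is omniscient iff it is DNR.*

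**Proof.** It suffices to show that sampling oracles are weakly Schnorr covering. For each $i\le n$, take the least binary string of length $n$ in $Z_i$, if there is one. These strings generate a clopen class $U_n$ of measure at most $(n+1)2^{-n}$, uniformly in $n$ relative to $A$. Every recursive set lies in infinitely many $U_n$. The tails $\bigcup_{n\ge m}U_n$ have uniformly $A$-computable measures tending to zero, so they yield the required Schnorr test. ∎

The other extreme has a simple description. The proof codes the oracle into a choice between two classes, in the manner of Kummer and Stephan [13]. The two classes are variants of those in [6, Theorem 24].

**Theorem 11.** *An oracle is trivial iff it is recursive.*

**Proof.** Recursive oracles are trivial. Let $A$ be trivial, put $B=A\oplus\overline A$, and let $M_0,M_1,\ldots$ list the partial-recursive maps from strings to indices.

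For each pair $(i,n)$, start with the one-term string $\sigma_0=\langle i,n\rangle$. Let $\sigma_{k+1}$ be the first proper extension $\tau$ of $\sigma_k$ found to contradict $\varphi_{M_i(\tau)}$. If this sequence is infinite, its union $f_{i,n}$ is recursive and is not learnt by $M_i$.

Suppose instead that the sequence stops at $\rho$ and that $M_i$ is total. Apply Remark 7 to the sets $\{\sigma:M_i(\rho\sigma)=e\}$ to obtain $f$, and put $g_{i,n}=\rho f$. If $M_i$ output a correct index infinitely often on $g_{i,n}$, it would also output that index on a proper extension of $\rho$ which contradicts it. Then the sequence would not stop at $\rho$. So $M_i$ does not learn $g_{i,n}$.

Let $\mathcal C$ consist of the $f_{i,n}$ with $n\in B$ and the $g_{i,n}$ with $n\notin B$, as far as these exist. An index of $f_{i,n}$ can be computed from $(i,n)$, and an index of $g_{i,n}$ can be computed in the limit. So an $A$-recursive learner converges to a correct index on each member of $\mathcal C$, and $\mathcal C\in ECP[A]$.

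By triviality, some total $M_i$ learns $\mathcal C$. Then $n\in B$ iff the sequence for $(i,n)$ stops. Hence $B$ is $\Sigma^0_2$ and $A\le_T\mathbb K$. If $A$ were nonrecursive, it would have hyperimmune degree and be omniscient. But $\emptyset$ is not omniscient, by Remark 7 and Theorem 9. ∎

## 6 The complexity of omniscience

It remains to consider the hyperimmune-free oracles which are not DNR. The following theorem is the sense in which omniscience is $\Sigma^0_5$-complete.

**Theorem 12.** *For every $\Sigma^0_5$ set $Y$ there are hyperimmune-free sets $A_0,A_1,\ldots$, none of them DNR, such that $A_z''$ is recursive in $\mathbb K'$ uniformly in $z$ and*

- *if $z\in Y$, then $A_z$ is omniscient;*
- *if $z\notin Y$, then $A_z$ does not sample $REC$ and hence is not omniscient.*

The oracle will be a list of claims of the form "$\tau\subseteq\varphi_e$", arranged in columns. Each column is an attempt at the set $S$ of Lemma 3. As in the usual constructions of hyperimmune-free sets [10, 14], each functional is forced to be partial or to be total on a $\Pi^0_1$ class. The first alternative adds finitely many claims, which may be false. The second fixes infinitely many claims in advance, and these will be true.

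The difficulty is that the claims fixed in advance must not enable any functional to sample $REC$, although it must remain possible at every stage to make the oracle omniscient. For this purpose, each total functional is assigned a recursive function $f$ with the following property. Whenever a new claim would put a prefix of $f$ into one of the sets $Z_i$, some alternative claim would put a string off $f$ into that set. The recursion theorem is then used to make the alternative claim true.

**Definition 13 (frames and runs).** A *token* is a pair $(c,m)$ with $c<m$; it has *column* $c$ and *position* $m$. Sets of tokens serve as oracles, and $X_{<m}$ is the part of $X$ with positions below $m$.

A *scale* is a recursive sequence $0<\ell_0<\ell_1<\cdots$. Its *block* $j$ consists of the tokens with positions in $[\ell_j,\ell_{j+1})$. A strictly increasing recursive function $h$ is *faithful* if $\tau\subseteq\varphi_d$ implies $\tau\subseteq\varphi_{h(d)}$ for all strings $\tau$ and all $d$.

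A *frame* consists of a scale $\ell$, a faithful function $h$, a number $\gamma$, and finitely many *active* columns $c<\gamma$. Each active column has a strictly increasing recursive function $\pi_c$ and a finite set $F_c$ of recursive functions. A token in block $j$ is *admissible* if it is of one of two kinds.

- It is $(c,\ell_j)$ with $c\ge\gamma$. Such a token is called *blank*.
- It is $(c,\pi_c(\langle e,\tau\rangle))$, where $c$ is active, $e\in\operatorname{ran}h$, $e<\ell_j$, and $\tau$ is not a prefix of a member of $F_c$. Such a token has *index* $e$ and *claims* $\tau\subseteq\varphi_e$.

An admissible token is *true* if it is blank or its claim holds. A *run* is a set of admissible tokens, no two of which lie in the same block or in adjacent blocks. A run is true if all its tokens are true.

A frame may be *refined* by passing to a subsequence of $\ell$, shrinking the range of $h$, raising $\gamma$, or enlarging the sets $F_c$. It may also be refined by *activating* the column $c=\gamma$, which means setting $\pi_c(v)=\ell_v$ and $F_c=\emptyset$ and raising $\gamma$ by one. Admissible tokens, true tokens and runs of the refined frame are also such for the old frame.

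**Definition 14 (layers and conditions).** A *layer* is a map $\Delta$ from the runs of a refined frame, with scale $\ell'$, to the runs of the old frame, of the following form.

- Below $\ell'_0$, the run $\Delta(B)$ is a fixed finite set, the *stem*.
- If $B$ has a token in block $j$ of $\ell'$, then $\Delta(B)$ has exactly this token in that block.
- Otherwise the content of that block is the *default* $D(j,\Delta(B)_{<\ell'_j})$.

Here $D(j,H)$ is computable for every old run $H$ below $\ell'_j$. It is a set of true tokens of the old frame, lying in block $j$ of $\ell'$, such that $H\cup D(j,H)$ is an old run. A layer is *plain* if its stem and all its defaults are empty.

A *condition* $q$ consists of a finite sequence of frames linked by layers, together with a $\Pi^0_1$ class $P$. The composition $\Gamma$ of the layers is defined on the runs of the last frame, and it is required that $\Gamma(B)\in P$ for every true run $B$. Put $[q]=P\cap\operatorname{ran}\Gamma$. A condition is *extended* by appending layers and shrinking $P$.

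The finitely many runs below a given position can be listed effectively. Thus $[q]$ is a $\Pi^0_1$ class, and it contains the recursive set $\Gamma(\emptyset)$. A layer with empty stem maps true runs to true runs, so it can always be appended. Unless another frame is named, the terms of Definition 13 refer to the last frame of the condition at hand.

Let $\Theta$ be the composition of the layers from the last frame to an earlier frame with scale $\lambda$. Then $B\subseteq\Theta(B)$, and the following hold.

**(L1)** If $m$ belongs to the last scale, then $\Theta(B)_{<m}$ is determined by $B_{<m}$.

**(L2)** If $p\in B$ lies in block $k$ of $\lambda$, then $p$ is the only token of $\Theta(B)$ in that block. Moreover, $\Theta(B)_{<\lambda_k}$ is determined by $k$ and the tokens of $B$ before $p$.

Property (L1) and the first part of (L2) follow directly from the definitions. For the second part, suppose that $p\in B$ and $p'\in B'$ lie in the same block of $\lambda$ and are preceded by the same tokens. They then lie in the same block of every coarser scale. Hence they are still preceded by the same tokens after each layer is applied.

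**Definition 15 (tests and witnesses).** Suppose that $\Phi^X$ is total for all $X\in[q]$, and write $Z^X_i=\{\sigma:\Phi^X(\langle i,\sigma\rangle)=1\}$. The *test* for $\Phi$ is set up as follows.

For a run $B$, put $\sigma$ into $\Lambda_i(B)$ if $\Phi^{\Gamma(B)}(\langle i,\sigma\rangle)$ halts with value $1$ before $\Gamma(B)$ is seen to be outside $P$. This procedure terminates on every run, and $\Lambda_i(B)=Z_i^{\Gamma(B)}$ whenever $\Gamma(B)\in P$.

Put $\lambda_0=\ell_0$ and $b_k=2^{\lambda_k^3}$. By compactness, compute a member $\lambda_{k+1}>\lambda_k$ of the scale $\ell$ such that $B_{<\lambda_{k+1}}$ determines whether $\sigma\in\Lambda_i(B)$, for all $i\le k$ and all $\sigma$ of length $k+1$ with $\sigma(x)<b_x$ for $x\le k$. Append a plain layer which changes the scale to $\lambda$. The resulting frame is the *base* of the test, and its active columns are *visible* to the test.

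In this or any later condition, one can choose a *witness* $f$ for the test. The *menus* of level $k$ are the following families, where $p$ ranges over the tokens of block $k$ of $\lambda$ that are admissible in the base.

1. The family $\{\emptyset\}$.
2. The family $\{\{p\}\}$, for each $p$ which is blank in the base or belongs to a default of a layer appended since the base.
3. For each visible column $c$, each $e<\lambda_k$ and each string $\tau_0<\lambda_k$, the family of all $\{p\}$ such that $p$ is in column $c$ and claims $\tau\subseteq\varphi_e$, where $\tau$ is comparable with $\tau_0$ and is not a prefix of a member of the present $F_c$.

Given $f{\restriction}k$, consider each triple $(i,H,Q)$ where $i\le k$, $H$ is a base run below $\lambda_k$, and $Q$ is a menu of level $k$. Exclude the least $b<b_k$, if any, such that $(f{\restriction}k)b\in\Lambda_i(H\cup O)$ for some $O\in Q$ with $H\cup O$ a base run. Let $f(k)$ be the least number below $b_k$ not excluded, or $0$ if there is none.

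There are at most $2^{\lambda_k^2}$ sets of tokens below $\lambda_k$, and a default meets block $k$ of $\lambda$ at most once. So each of the finitely many layers contributes at most $2^{\lambda_k^2}$ menus. The number of triples is therefore $2^{O(\lambda_k^2)}$, which is less than $b_k$ from some computable $k_0$ onwards.

Call $(f{\restriction}k)b$ a *sibling* of $f{\restriction}(k+1)$ if $b<b_k$ and $b\ne f(k)$. The witness is recursive and has the following property for every triple of level $k\ge k_0$.

**(W)** If $f{\restriction}(k+1)\in\Lambda_i(H\cup O)$ for a base run $H\cup O$ with $O\in Q$, then a sibling of it lies in $\Lambda_i(H\cup O')$ for a base run $H\cup O'$ with $O'\in Q$.

**Definition 16 (safe tokens).** Consider a condition with finitely many tests, each with a witness. It is assumed that each witness was chosen after the last change of $F_c$ for any column $c$ visible to its test. If $\Phi_t$ has a test, then $\langle t,i\rangle$ is a *requirement* for each $i$.

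Let $f,\lambda,\Lambda,k_0$ belong to this test, and let $\Theta$ lead from the last frame to its base. Suppose that a token $p$ of a run $B$ lies in block $k\ge\max(i,k_0)$ of $\lambda$. Then

- $p$ *hits* $\langle t,i\rangle$ if $f{\restriction}(k+1)\in\Lambda_i(\Theta(B))$;
- $p$ *kills* $\langle t,i\rangle$ if a sibling of $f{\restriction}(k+1)$ lies in $\Lambda_i(\Theta(B))$.

A token *touches* a requirement if it hits or kills it. A requirement is *alive* at $p$ if no earlier token of $B$ kills it. The token $p$ is *$n$-safe* if it either touches no alive requirement $\le n$ or kills the least such requirement that it touches. By (L2), all these notions are decidable from $p$ and the tokens before it.

Let $H$ be a run below $\ell_j$. An *$(n,j)$-continuation* of $H$ is a finite set $E$ of true tokens in blocks beyond $j$ such that $H\cup E$ is a run, every token of $E$ is $n$-safe in this run, and every blank token of $E$ has column greater than $n$. Being a continuation is an r.e. property.

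The central lemma shows that safety can be obtained while keeping indices for all recursive functions.

**Lemma 17.** *Let $n$, $j$ and a run $H$ below $\ell_j$ be given. With oracle $\mathbb K$ one can find an $(n,j)$-continuation $E$ of $H$, a number $j'>j$ and a faithful $h'$ with $\operatorname{ran}h'\subseteq\operatorname{ran}h$ which have the following property. Refine the frame to have scale $\ell_{j'},\ell_{j'+1},\ldots$, function $h'$ and number $\max(\gamma,n+1)$. Then $E\cup B$ is an $(n,j)$-continuation of $H$ for every finite true run $B$ of the refined frame.*

**Proof.** Choose a continuation $E$ for which the set $R$ of requirements $\le n$ not killed by a token of $H\cup E$ is minimal. The empty set is a continuation, and $\mathbb K$ can find an optimal one. Choose $j'>j$ so that $E$ lies below $\ell_{j'-1}$.

By the operator recursion theorem [3], one can construct partial functions $\eta_d$ while knowing a strictly increasing recursive $g$ with $\varphi_{g(d)}=\eta_d$. Put $h'=h\circ g$. The runs of the refined frame can then be recognised during the construction; faithfulness of $h'$ is proved afterwards.

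The construction has steps $v=j',j'+1,\ldots$. Initially all $\eta_d$ are empty, and at the start of step $v$ each $\eta_d$ is a string less than $\ell_v$. A *candidate* at step $v$ is a finite run $B$ of the refined frame such that

- the last token of $B$ lies in block $v$ of $\ell$;
- for each $d$, the current $\eta_d$ and the strings claimed in $B$ with index $h'(d)$ are pairwise comparable.

Hits and kills are evaluated in $H\cup E\cup B$.

*If the last token of a candidate hits a requirement, then the last token of some candidate at the same step kills it.* To prove this, let the last token $p$ of $B$ hit $\langle t,i\rangle$, and let $p$ lie in block $k$ of the base scale $\lambda$ of that test. This block is contained in block $v$ of $\ell$, so $\ell_v\le\lambda_k$. If $p$ is blank in the base, then (W) for the menu $\{\{p\}\}$ shows that $p$ itself kills $\langle t,i\rangle$.

Otherwise $p$ lies in a visible column $c$ and has an index $e=h'(d)<\ell_v$. Let $\tau_0$ be the longest among $\eta_d$ and the strings claimed with index $e$ by earlier tokens of $B$. Then $\tau_0<\ell_v$, and $\{p\}$ belongs to the menu given by $c,e,\tau_0$. Apply (W) to this menu and to the base run $\Theta(H\cup E\cup B)_{<\lambda_k}$, obtaining a member $\{p'\}$. The token $p'$ has the same block, column and index as $p$. Its string is comparable with $\tau_0$ and is not a prefix of a member of $F_c$. So replacing $p$ by $p'$ gives a candidate, and by (L2) its last token kills $\langle t,i\rangle$.

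Step $v$ now does the following.

- If no candidate has a last token touching a member of $R$, extend each $\eta_d$ to the longest string less than $\ell_{v+1}$ that is contained in $\varphi_{d,v}$.
- Otherwise let $r$ be the least member of $R$ touched by the last token of a candidate. Choose a candidate $B$ whose last token kills $r$. Extend each $\eta_d$ to contain all strings claimed in $B$ with index $h'(d)$, and stop.

Suppose that the construction stops. As $h$ is faithful, the chosen $B$ is true. Every nonempty proper initial part of $B$ was a candidate at an earlier step, since the $\eta_d$ only grow. Thus no token of $B$ before the last touches a member of $R$, and these tokens are $n$-safe. The last token is $n$-safe by the choice of $r$. So $E\cup B$ is a continuation which kills a member of $R$, contrary to the choice of $E$.

Hence the construction never stops, and $g$ and $h'$ are faithful. Let $B$ be a finite true run of the refined frame. The strings which it claims with index $h'(d)$, and all values taken by $\eta_d$ during the construction, are contained in $\varphi_{h'(d)}$. They are therefore pairwise comparable. Thus every nonempty initial part of $B$ is a candidate, and no token of $B$ touches a member of $R$. So $E\cup B$ is a continuation. ∎

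**Lemma 18.** *Given a condition as in Definition 16 and a functional $\Phi$, the oracle $\mathbb K'$ can find an extension $q'$ by one layer and determine which of the following it satisfies.*

1. *$\Phi^X$ is partial for all $X\in[q']$, and the defaults of the new layer are empty.*
2. *$\Phi^X$ is total for all $X\in[q']$. Every token of a default $D(n,H)$ of the new layer is $n$-safe in $H\cup D(n,H)$, and its column is greater than $n$ if it is blank.*

**Proof.** Call an $(n,j)$-continuation $E$ of $H$ *successful* if $\Gamma(H\cup E)\notin P$ or if $\Phi^{\Gamma(H\cup E)}$ is defined on $0,\ldots,n$. This is an r.e. property. So $\mathbb K'$ can decide whether some triple $(n,j,H)$ has no successful continuation, and can find such a triple if there is one.

Suppose that there is one. Take $E$ and the refined frame from Lemma 17. Append the layer with stem $H\cup E$ and empty defaults, and put

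$$P'=P\cap\{X:\Phi^X(x){\uparrow}\text{ for some }x\le n\}.$$

This is a $\Pi^0_1$ class. By Lemma 17 it contains $\Gamma(H\cup E\cup B)$ for every finite true run $B$ of the refined frame. As $P'$ is closed and $\Gamma$ is continuous, the same holds for infinite true runs. So the result is a condition, and it satisfies 1.

Now suppose that there is none. Put $\ell'_0=\ell_0$. Given $\ell'_n=\ell_j$, search for a successful $(n,j)$-continuation $D(n,H)$ of each of the finitely many runs $H$ below $\ell'_n$. Choose $\ell'_{n+1}>\ell'_n$ from $\ell$ so large that all these successes are witnessed below $\ell'_{n+1}$, and so that none of these continuations reaches the last $\ell$-block below $\ell'_{n+1}$.

The defaults avoid the first and last $\ell$-block of their $\ell'$-block. They therefore define a layer with empty stem and scale $\ell'$. Every run of the new frame leaves infinitely many blocks empty. By (L1), its image under all layers is outside $P$ or makes $\Phi$ total. So 2 holds. ∎

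**Proof of Theorem 12.** As $Y$ is $\Sigma^0_3$ relative to $\mathbb K'$, there is a $\mathbb K'$-recursive predicate $U$ with

$$z\in Y\iff\exists a\,\exists^\infty s\;U(z,a,s).$$

Fix $z$. Start with a single frame having $\ell_j=j+1$, the identity function $h$, $\gamma=0$ and no active columns. Let $P$ be the class of all oracles. Stage $s$ has four steps.

1. Apply Lemma 18 to $\Phi_s$. In its second case, set up the test for $\Phi_s$ and choose a witness.

2. Activate a new column, called $c_s$, by a plain layer.

3. For each $a\le s$ with $U(z,a,s)$, let $c=c_a$ and let $d$ be least such that $g=\varphi_d$ is total and not in $F_c$. *Commit* $g$ to column $c$ as follows. For almost all $x$, the token of column $c$ claiming $g{\restriction}x\subseteq\varphi_{h(d)}$ is admissible and true. Choose a subsequence $\ell'$ of $\ell$ such that each block $j$ of $\ell'$ contains such a token $p_j$ outside its first and last $\ell$-block. Refine the frame by passing to $\ell'$ and adding $g$ to $F_c$. Append the layer with empty stem and defaults $\{p_j\}$. Then choose a new witness for every test to which $c$ is visible.

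4. Choose $m>s$ in the scale such that every halting computation $\Phi_x^{\Gamma(\emptyset)}(x)$ with $x\le s$ uses only positions below $m$. By a plain layer, pass to the part of the scale beginning with $m$.

Let $q_s$ be the condition at the end of stage $s$, and let $X_s=\Gamma(\emptyset)$ for this condition. By (L1), all members of $[q_s]$ agree with $X_s$ below the number $m$ of Step 4. So the nested nonempty compact classes $[q_s]$ have exactly one common member $A=A_z$. Step 4 also gives the following.

**(G)** Every $\Sigma^0_1$ class which contains $X_s$ for infinitely many $s$ contains $A$.

*The degree of $A$.* The construction is recursive in $\mathbb K'$, uniformly in $z$, and it decides whether $\Phi^A_s$ is total. Hence $A_z''$ is uniformly recursive in $\mathbb K'$.

Suppose that $\Phi^A_t$ is total. Then $\Phi_t$ is total on the $\Pi^0_1$ class $[q_t]$, so $\Phi^A_t$ has a recursive bound by compactness. For $s\ge t$, the function $\Phi_t^{X_s}$ is total and recursive, so it agrees with $\varphi_x(x)$ at some $x$. By (G), so does $\Phi_t^A$. Thus $A$ is hyperimmune-free and not DNR.

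*The case $z\in Y$.* Choose $a$ such that $U(z,a,s)$ holds infinitely often, and put $c=c_a$. Every recursive function is eventually committed to $c$. It is shown that

$$S=\{(\tau,e):(c,\pi_c(\langle e,\tau\rangle))\in A\}$$

satisfies Lemma 3 for $REC$.

Let $g$ be recursive, and consider the condition just after $g$ is committed to $c$. Then $A=\Gamma(B)$ for some run $B$ of its last frame. As $B$ leaves infinitely many blocks empty, $A$ contains infinitely many of the tokens $p_j$. This gives (b).

Every token of $A$ belongs to $B$, or to a stem or a default of one of the finitely many layers of this condition. No token of $B$ in column $c$ claims a prefix of $g$, since $g\in F_c$. The stems are finite. The layers appended after the activation of $c$ have only true claims in their defaults. The earlier layers have only finitely many default tokens in column $c$, because such tokens were blank at that time and Lemma 18 confines them to blocks $n<c$. This gives (a), so $A$ is omniscient.

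*The case $z\notin Y$.* Let $\Phi^A_t$ be total, and let $Z^X_i$ be defined from $\Phi_t$ as in Definition 15. Only $c_0,\ldots,c_{t-1}$ are visible to the test for $\Phi_t$, and each of them receives finitely many commitments. So the test has a final witness $f$. It suffices to show that no $Z^A_i$ is an infinite set of prefixes of $f$.

**Claim 19.** *If $f$ has been chosen by stage $s$, then no $Z_i^{X_s}$ is an infinite set of prefixes of $f$.*

Suppose otherwise. Let $\Theta$ lead from the last frame of $q_s$ to the base of the test, so that $Z_i^{X_s}=\Lambda_i(\Theta(\emptyset))$. Consider the infinitely many large $k$ such that this set contains $f{\restriction}(k+1)$.

As the set contains no sibling, (W) shows that the content of block $k$ of $\Theta(\emptyset)$ is not the sole member of a menu. So this block contains a token $p$, which for large $k$ comes from a default rather than a stem. Furthermore, $p$ lies in a visible column, and its layer was appended after $f$ was chosen. A commitment to a visible column would have led to a new choice of witness. So the layer of $p$ comes from the second case of Lemma 18.

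Infinitely many of these tokens come from the same layer $\Delta$. Let $B$ be the run produced by $\Delta$ in the computation of $\Theta(\emptyset)$, and use the witnesses in force when $\Delta$ was built. Each of these tokens hits $\langle t,i\rangle$ in $B$, and no token of $B$ kills $\langle t,i\rangle$. Almost all of them are $n$-safe for some $n\ge\langle t,i\rangle$. Each of those must kill a requirement below $\langle t,i\rangle$ that is still alive. This can happen only finitely often along $B$, which proves the claim.

Now suppose that $Z^A_i$ is infinite. The functional which on input $n$ searches for $n$ members of $Z_i^X$ is total on $A$, and hence on $[q_s]$ for all large $s$. So $Z_i^{X_s}$ is infinite for all large $s$. By the claim, it then contains a string which is not a prefix of $f$. By (G), so does $Z^A_i$. Thus $A$ does not sample $REC$, and by Theorem 9 it is not omniscient. ∎

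**Corollary 20.** *The omniscient oracles form a $\Sigma^0_5$ class. No $\Pi^0_5$ class agrees with it on all hyperimmune-free oracles which are not DNR. In particular, some of these oracles are omniscient. The same statements hold for $\{A:REC\in ECP^{rel}[A]\}$.*

**Proof.** For the graph of a total learner $\Phi^A_m$ and a total function $\varphi_d$, conditions (a) and (b) of Lemma 3 are $\Sigma^0_3$ in $A$. Omniscience says that there is an $m$ such that $\Phi^A_m$ is total and, for all $d$, either $\varphi_d$ is partial or these conditions hold. This is $\Sigma^0_5$.

If $\mathcal P$ is a $\Pi^0_5$ class, then "$A_z\in\mathcal P$" is uniformly $\Pi^0_3$ in $A_z''$. So $\{z:A_z\in\mathcal P\}$ is a $\Pi^0_5$ set, and it differs from $Y$ when $Y$ is $\Sigma^0_5$-complete. By Theorem 9, the same argument applies to $ECP^{rel}$. ∎

Each of the following properties has a $\Sigma^0_4$ definition: being PA-complete, being DNR, having hyperimmune degree, computing a function that dominates all recursive functions (which is highness), being weakly Schnorr covering, and not being recursively traceable. Their Boolean combinations are $\Pi^0_5$, so none of them characterises omniscience.

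Corollary 20 does not by itself rule out that the condition in Theorem 9 also characterises omniscience. A simpler version of the construction shows that it does not.

**Theorem 21.** *There is an oracle which samples $REC$ but is not omniscient.*

**Proof.** Modify the construction as follows. Activate a single column $c$ at the start and use no tests. Count every admissible token as true, so that always $[q]=\operatorname{ran}\Gamma$. Drop faithfulness, and allow only indices greater than $n$ in an $(n,j)$-continuation. Lemma 17 then holds with $E=\emptyset$, $j'=j+1$ and $h'(d)=h(d+n+1)$, and the proof of Lemma 18 is unchanged.

In Step 3, commit the $s$-th recursive function $g$ using the index $e=h(0)$. Instead of enlarging $F_c$, remove $e$ from the range of $h$. Before Step 4, check whether $\Gamma(B)$ lies in the $s$-th $\Sigma^0_1$ class for some run $B$. If so, choose $j$ such that $B_{<\ell_j}$ ensures this, and append the layer with this stem, empty defaults and scale starting at $\ell_{j+1}$.

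As before, the resulting set $A$ is hyperimmune-free and not DNR. Suppose that $g$ is committed with index $e$. The earlier layers contribute only finitely many tokens with index $e$, and the runs of the new frame contain none. So for some $m$, the set $\{\tau>m:(c,\pi_c(\langle e,\tau\rangle))\in A\}$ is an infinite set of prefixes of $g$. Letting $e$ and $m$ vary shows that $A$ samples $REC$.

Suppose that $\Phi^A$ learns $REC$, and take $\rho$ from Lemma 8. The $\Sigma^0_1$ class of those $X$ for which some extension $\sigma$ of $\rho$ contradicts $\varphi_{\Phi^X(\sigma)}$ does not contain $A$. Hence at some stage this class is disjoint from $\operatorname{ran}\Gamma$, and $\Phi$ is total on $\operatorname{ran}\Gamma$. By compactness, the sets

$$Z_e=\{\sigma:\Phi^{\Gamma(B)}(\rho\sigma)=e\text{ for some run }B\}$$

are uniformly recursive. As in Theorem 9, they show that $\emptyset$ samples $REC$. This contradicts Remark 7. ∎

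## 7 Conclusion

Allowing finitely many inconsistent conjectures changes the role of oracles in partial learning considerably. Under full consistency, the omniscient oracles are those of hyperimmune degree. Under essential class consistency, every nonrecursive oracle helps, every DNR oracle is omniscient, and omniscience is $\Sigma^0_5$-complete. So the problem of Gao and Stephan has no solution in terms of the usual highness properties. When hypotheses may use the oracle, the omniscient oracles are exactly those which are DNR or sample $REC$. For ordinary hypotheses this condition is necessary but not sufficient, and any exact condition must itself be $\Sigma^0_5$-complete.
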